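\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs,fullpage}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\Pol}{\mathcal{P}}
\newcommand{\supp}{\mathcal{S}}
\newcommand{\Gk}{\mathcal{G}_{\le k}(\Gamma)}
\newcommand{\POT}{\mathsf{POT}}
\newcommand{\VPOT}{\mathsf{VPOT}}
\newcommand{\GVPOT}{\mathsf{GVPOT}}
\newcommand{\ind}{\mathsf{a}}
\newcommand{\M}{\mathsf{M}}
\newcommand{\Loss}{\mathsf{L}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\aff}{aff}

\begin{document}

\begin{center}
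{\bf\Large Sharp Cell-wise Rates in Finite Mixture Estimation\\[0.2em] via the Affine Geometry of the Atoms}

\vspace{0.2in}
Claude. Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Le, Nguyen, Pham, Rinaldo and Ho bound the error of the maximum likelihood estimator (MLE) of a finite mixing measure in a Voronoi-based partial optimal transport loss. In their loss, the discrepancy in a cell with $s$ fitted and $t$ true atoms is raised to the power $s+t-1$, in every dimension. We show that this exponent is essentially divided by $a$ when every $a+1$ true atoms of the cell form a nondegenerate simplex, and we find the best possible exponent for every $(a,s,t)$. Nothing is assumed about the fitted atoms, the mixing proportions or the size of the cluster. Under an envelope condition that covers Gaussian and Student location mixtures, we also remove the logarithmic factor. We then determine the minimax rate of each cell separately, a question which that paper leaves open. For a cell with at most $t\ge2$ atoms it is $n^{-1/(2\sigma)}$, where $\sigma=\max\{3,\lceil(2t-1)/a\rceil\}$. Finally, for almost every shape of a cluster containing all the excess atoms, the exponent in dimension $d$ drops to order $t^{1/d}$.
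\end{abstract}

\section{Introduction}

A finite mixture describes a population as a weighted combination of a few homogeneous groups. The accuracy with which these groups can be recovered deteriorates quickly when several of them are close. To fix the setting, let $\{f(\cdot\mid\gamma):\gamma\in\Gamma\}$ be a known family of densities on $\R^{\bar d}$, where $\Gamma\subset\R^d$ is compact and convex with nonempty interior. We observe an i.i.d.\ sample $X_1,\dots,X_n$ from
\[
p_G(x)=\int f(x\mid\gamma)\,dG(\gamma),
\]
where $G$ belongs to the set $\Gk$ of probability measures on $\Gamma$ with at most $k$ atoms. We study the estimation of $G$, in particular by the MLE
\[
\widehat G_n\in\operatorname*{arg\,max}_{G'\in\Gk}\ \sum_{i=1}^n\log p_{G'}(X_i).
\]

\noindent\textbf{Related work.}
Strong identifiability and Wasserstein losses entered the subject through Chen \cite{chen} and Nguyen \cite{nguyen}. For $d=1$, Heinrich and Kahn \cite{hk} proved that the local minimax rate around a measure $G_0$ with $k_0$ atoms is $n^{-1/(4d_0+2)}$, where $d_0=k-k_0$. Wu and Yang \cite{wy} derived such rates from moment comparison inequalities. The worst-case exponents are unchanged in higher dimension \cite{doss,wei}. The role of the minimum separation in Gaussian mixtures is examined in \cite{sep,gn}.

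Manole and Ho \cite{mh} used the Voronoi cells of $G_0$ to show that different components converge at different speeds. The closest work to ours is that of Le, Nguyen, Pham, Rinaldo and Ho \cite{le}, who allow any dimension and arbitrary weights. Their loss $\VPOT$ sums over the cells a partial optimal transport discrepancy raised to the power $s+t-1$, where $s$ and $t$ count the fitted and true atoms in the cell. Their main theorem bounds the expected loss of the MLE by a multiple of $(\log n/n)^{1/2}$. They prove a lower bound of order $n^{-1/2}$ for the sum, and leave lower bounds for the individual cells open.

In super-resolution, the shape of a cluster is known to govern the singular values of Vandermonde matrices. Li \cite{li} obtains the exponent $\lceil(t-1)/d\rceil$ for $t$ nodes in general position. Diab and Batenkov \cite{db} describe the whole spectrum. Their min-max error bounds keep the collinear exponent $2t-1$, and they suggest that generic clusters should be more stable. These spectral results concern a given set of nodes, whereas the atoms of an estimator are not under our control.

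\medskip
\noindent\textbf{Why affine geometry?}
The lower bounds behind the exponent $s+t-1$ place all atoms on a line. There an affine function that is nonzero at one atom can vanish at only one other. If every $a+1$ atoms are affinely independent, it can vanish at $a$ others, so moments of much lower degree should suffice. For exact moments and $s=t$ this is Kruskal's theorem \cite{kruskal,sb}: moments up to degree $r\ge3$ determine the measure when $ra\ge2t-1$. Competing decompositions with more terms are studied in \cite{lp}, and a robust version for bounded, well-conditioned decompositions is given in \cite{bcv}.

A uniform statistical bound needs more than this. The true weights may tend to zero. The fitted atoms may be more numerous and collinear, and at the scale of the cluster they may escape to infinity. We use the positivity of the weights to handle all these degeneracies at once.

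\medskip
\noindent\textbf{Contributions.}

\emph{1. A stronger upper bound with optimal exponents.}
Theorem~\ref{thm:upper} proves the main theorem of \cite{le} with $s+t-1$ replaced by an exponent $\rho_a(s,t)\le s+t-1$. For $s\ge3$ and $t\ge2$,
\[
\rho_a(s,t)=\max\Big\{4,\ \min\Big\{\Big\lceil\frac{s+t-1}{a}\Big\rceil,\ 2\Big\lceil\frac{s\wedge t}{a}\Big\rceil\Big\}\Big\}.
\]
The index $a\in\{1,\dots,d\}$ depends only on the true atoms of the cell, and the MLE does not need to know it. No further assumption on $f$ is required, and no value of $\rho_a(s,t)$ can be lowered. An envelope condition removes the logarithm.

\emph{2. The minimax rate of each cell.}
Theorem~\ref{thm:cell} gives matching upper and lower bounds cell by cell, for every allocation of atoms and indices to the cells. It also gives deterministic cell-wise rates for the MLE, with exponents that exceed the minimax ones by at most one, however large $k$ is.

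\emph{3. Generic clusters.}
Theorem~\ref{thm:generic} treats the allocation that is least favorable in \cite{le}, in which one cell has $t=d_0+1$ atoms. For almost every shape of this cluster, the exponent is of order $t^{1/d}$.

\medskip
For instance, \cite{le} illustrates its theorem with six true and six fitted atoms in one planar cell, and obtains $(\log n/n)^{1/22}$. For Gaussian location mixtures we obtain $n^{-1/12}$ when no three true atoms are nearly collinear, and $n^{-1/10}$ for almost every shape. Both rates are optimal.

\medskip
\noindent\textbf{Paper organization.}
Section~\ref{sec:prelim} defines the loss and gives the density estimation rate. Section~\ref{sec:main} states the main results, Section~\ref{sec:proof} proves Theorem~\ref{thm:upper}, and Section~\ref{sec:conclusion} concludes. The other proofs are in the appendices.

\section{Preliminaries}\label{sec:prelim}

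\noindent\textbf{Notation.}
We write $[k]=\{1,\dots,k\}$ and use $\|\cdot\|$ for the Euclidean norm. The polynomials on $\R^d$ of degree at most $r$ form the space $\Pol_r$, and $\|P\|$ is the Euclidean norm of the coefficients of $P$. We put $\|\phi\|_{r,K}=\max_{|\alpha|\le r}\sup_K|D^\alpha\phi|$. Unless stated otherwise, the constants in $\lesssim$ and $\asymp$ depend only on $d,k,\Gamma,f$ and the fixed parameters $\delta,\kappa$ introduced below.

All mixing measures are nonnegative and finitely supported, and $\supp(\nu)$ is the support of $\nu$. For a signed measure $\mu$ and for $G,G'\in\Gk$, let
\[
M_r(\mu)=\max_{0\le|\alpha|\le r}\Big|\int y^\alpha\,d\mu(y)\Big|,\qquad \M(G,G')=M_{2k-1}(G-G').
\]
Convexity of $\Gamma$ is used only to expand $f$ and its distribution function along segments. Our upper bounds hold for any compact parameter set on whose convex hull the assumptions are satisfied.

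\subsection{Geometric Voronoi-based Partial Optimal Transport}

\noindent\textbf{The loss of \cite{le}.}
For measures $\nu,\nu'$ on $\Gamma$, let
\[
\POT_1(\nu,\nu')=|\nu(\Gamma)-\nu'(\Gamma)|+\inf W_1(\mu,\mu'),
\]
where $W_p$ is the Wasserstein distance of order $p$, and the infimum runs over $\mu\le\nu$ and $\mu'\le\nu'$ of common mass $\nu(\Gamma)\wedge\nu'(\Gamma)$. Fix $\delta>0$. A reference measure $G_0=\sum_{i\le k_0}\pi_{0i}\delta_{\gamma_{0i}}$ defines Voronoi cells and their extensions,
\[
\V^i=\{\gamma\in\Gamma:\|\gamma-\gamma_{0i}\|\le\|\gamma-\gamma_{0l}\|\ \forall l\},\qquad
\V^{i,j}=\Big\{\gamma\in\Gamma:\dist(\gamma,\V^i)<\frac{j\delta}{2k}\Big\}.
\]
Let $s_{ij}$ and $t_{ij}$ be the numbers of atoms of $G'$ and $G$ in $\V^{i,j}$. Then
\[
\VPOT_{G_0,\delta}(G',G)=\sum_{i=1}^{k_0}\min_{j\in[2k]}\POT_1\big(G'|_{\V^{i,j}},G|_{\V^{i,j}}\big)^{(s_{ij}+t_{ij}-1)\vee1}.
\]

\noindent\textbf{The affine index.}
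Fix $\kappa\in(0,1]$. This parameter enters the analysis but not the MLE.

\begin{definition}
A finite set $\X\subset\R^d$ is \emph{$a$-general} if
\[
\dist(x,\aff T)\ge\kappa\diam\X\quad\text{for all }x\in\X\text{ and }T\subset\X\setminus\{x\}\text{ with }1\le|T|\le a.
\]
Its \emph{affine index} $\ind(\X)$ is the largest $a\in[d]$ for which it is $a$-general. If there is no such $a$, we set $\ind(\X)=1$.
\end{definition}

The index is invariant under translations and dilations, and does not decrease on passing to a subset. A set of at most two points has index $d$. So does a set in which any $d+1$ or fewer points are affinely independent, once $\kappa$ is small enough. The condition $\ind(\X)\ge1$ is no restriction.

\medskip
\noindent\textbf{The geometric loss.}
For $s,t\ge1$, define
\begin{equation}\label{eq:rho}
q_a(s,t)=\min\Big\{\Big\lceil\frac{s+t-1}{a}\Big\rceil,\ 2\Big\lceil\frac{s\wedge t}{a}\Big\rceil\Big\},\qquad
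\rho_a(s,t)=\max\{q_a(s,t),\ q_1(s,t\wedge2)\},
\end{equation}
and put $\rho_a(s,t)=1$ if $st=0$. The term $q_1(s,t\wedge2)$ is at most $4$. It reflects the fact that two true atoms always lie on a line. With $a_{ij}=\ind(\supp(G)\cap\V^{i,j})$, set
\[
\GVPOT_{G_0,\delta}(G',G)=\sum_{i=1}^{k_0}\min_{j\in[2k]}\POT_1\big(G'|_{\V^{i,j}},G|_{\V^{i,j}}\big)^{\rho_{a_{ij}}(s_{ij},t_{ij})}.
\]
Since $\rho_a(s,t)\le(s+t-1)\vee1$ and $\POT_1\le1+\diam\Gamma$,
\begin{equation}\label{eq:dominates}
\VPOT_{G_0,\delta}\lesssim\GVPOT_{G_0,\delta}.
\end{equation}

\subsection{Density Estimation Rate}

Let $F(\cdot\mid\gamma)$ be the distribution function of $f(\cdot\mid\gamma)$. We use the following conditions.

\begin{itemize}
\item[(A)] $\sup_x|f(x\mid\gamma)-f(x\mid\gamma')|\lesssim\|\gamma-\gamma'\|$.
\item[(B)] $\sup_\gamma f(x\mid\gamma)\lesssim1\wedge\|x\|^{-\bar d-\zeta}$ for some $\zeta>0$.
\item[(I)] Each $F(x\mid\cdot)$ is of class $C^{2k-1}$ on $\Gamma$. For distinct $\gamma_1,\dots,\gamma_l\in\Gamma$, the functions $D_\gamma^\alpha F(\cdot\mid\gamma_j)$, $|\alpha|\le2k-1$, $j\in[l]$, are linearly independent.
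\item[(E)] Each $f(x\mid\cdot)$ is positive and of class $C^{2k-1}$ on $\Gamma$. The envelope $\Lambda(x)=\|f(x\mid\cdot)\|_{2k-1,\Gamma}$ satisfies $\sup_\gamma\int\Lambda(x)^2/f(x\mid\gamma)\,dx<\infty$.
\end{itemize}
Conditions (A) and (B) are those of \cite{le}, and (I) follows from Assumption $C(2k)$ there. Condition (E) serves only to remove the logarithm and to prove lower bounds.

\begin{example}
The Gaussian and Student location families $f_0(x-\gamma)$ satisfy (I) by \cite[Example~1]{le}. In the Gaussian case, $\Lambda(x)\lesssim e^{C\|x\|}f_0(x)$ and $f(x\mid\gamma)\gtrsim e^{-C\|x\|}f_0(x)$ for some $C$. In the Student case the same bounds hold with $C=0$. Both families therefore satisfy (E).
\end{example}

\begin{proposition}\label{prop:density}
(a) Under (A) and (B), $\sup_{G\in\Gk}\mathbb E_G\|p_{\widehat G_n}-p_G\|_1\lesssim(\log n/n)^{1/2}$ for $n\ge2$.

(b) Under (I) and (E), let $\widetilde G_n$ maximize the likelihood over a compact class $\mathcal C\subset\Gk$. Then $\sup_{G\in\mathcal C}\mathbb E_G\|p_{\widetilde G_n}-p_G\|_1\lesssim n^{-1/2}$.
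\end{proposition}

Part (a) is \cite[Proposition~2]{le}. Part (b) is proved in Appendix~\ref{app:density} by a local entropy argument in the spirit of \cite{gvh,doss}.

\section{Uniform Bounds for Finite Mixture Estimation}\label{sec:main}

\subsection{Uniform Upper Bound}

The following inequality transfers density rates to the geometric loss.

\begin{proposition}\label{prop:inverse}
Under (I), for all $G_0,G,G'\in\Gk$,
\[
\GVPOT_{G_0,\delta}(G',G)\lesssim\|p_{G'}-p_G\|_1 .
\]
\end{proposition}

\begin{theorem}\label{thm:upper}
Under (A), (B) and (I), for $n\ge2$,
\[
\sup_{G_0,G\in\Gk}\mathbb E_G\big[\GVPOT_{G_0,\delta}(\widehat G_n,G)\big]\lesssim(\log n/n)^{1/2}.
\]
Under (I) and (E), the bound holds with $n^{-1/2}$ on the right.
\end{theorem}

By \eqref{eq:dominates}, this contains both parts of \cite[Theorem~1]{le}. The local part is the case of $G$ near $G_0$, and the global part is $G_0=G$. The gain in the exponent has two sources.

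\begin{itemize}
\item \emph{Positivity.} For an arbitrary configuration the exponent is $\min\{s+t-1,2s,2t\}$, which is smaller than $s+t-1$ whenever $|s-t|\ge2$. This is a cell-wise form of an effect known from univariate moment comparison \cite{wy}.
\item \emph{Geometry.} For a cell of index $a$, the exponent is divided by $a$, up to rounding and a floor of at most $4$. This has no counterpart when $d=1$. For example, at most $2d$ true atoms of index $d$ have exponent at most $4$, however many atoms are fitted to them.
\end{itemize}

\subsection{Minimax Lower Bound and Cell-wise Rates}

We now consider one cell at a time. Fix $G_0$ with $k_0\le k$ atoms, all interior to $\Gamma$. Fix $b>0$ such that the closed balls $\mathbb B_i$ with centers $\gamma_{0i}$ and radius $b$ lie in $\Gamma$ and their centers are more than $4b$ apart. Constants may now depend on $G_0$ and $b$. The loss in cell $i$ is
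\[
\Loss_i(G',G)=\POT_1(G'|_{\V^i},G|_{\V^i}).
\]
Take integers $t_i\ge1$ with $\sum_it_i\le k$, and $a_i\in[d]$. Let $\mathcal C(\mathbf t,\mathbf a)$ consist of the probability measures $G$ on $\bigcup_i\mathbb B_i$ such that, for every $i$,
\[
G(\mathbb B_i)\ge\pi_{0i}/2,\qquad|\supp(G)\cap\mathbb B_i|\le t_i,\qquad\ind(\supp(G)\cap\mathbb B_i)\ge a_i .
\]
Individual weights and cluster diameters may be arbitrarily small. The class is compact, because a limit of $a$-general sets is either one point or an $a$-general set of the same size, and subsets remain $a$-general. Put
\[
\sigma_a(t)=\max\Big\{\Big\lceil\frac{2t-1}{a}\Big\rceil,\ (2t-1)\wedge3\Big\}.
\]

\begin{theorem}\label{thm:cell}
There is $\kappa_0=\kappa_0(d,k)>0$ such that the following holds under (I) and (E), for $\kappa\le\kappa_0$ and every $i\in[k_0]$.
\begin{itemize}
\item[(a)] With the infimum taken over all estimators,
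\[
\inf_{\check G_n}\ \sup_{G\in\mathcal C(\mathbf t,\mathbf a)}\mathbb E_G\,\Loss_i(\check G_n,G)\asymp n^{-1/(2\sigma_{a_i}(t_i))}.
\]
The maximizer of the likelihood over $\mathcal C(\mathbf t,\mathbf a)$ attains these rates in all cells simultaneously.
\item[(b)] The MLE over $\Gk$ satisfies
\[
\sup_{G\in\mathcal C(\mathbf t,\mathbf a)}\mathbb E_G\,\Loss_i(\widehat G_n,G)\lesssim n^{-1/(2\rho_{a_i}(d_0+1,t_i))}.
\]
\item[(c)] Let $a\in[d]$ and $s,t\in[d_0+1]$. There are $G_\Delta,G'_\Delta\in\Gk$, converging to $G_0$ as $\Delta\to0$ and equal to it outside $\mathbb B_i$, with the following properties. In $\mathbb B_i$, the measure $G'_\Delta$ has at most $s$ atoms, and $G_\Delta$ has at most $t$ atoms, of index at least $a$. Moreover,
\[
\Loss_i(G'_\Delta,G_\Delta)\asymp\Delta,\qquad\|p_{G'_\Delta}-p_{G_\Delta}\|_1\lesssim\Delta^{\rho_a(s,t)}.
\]
\end{itemize}
\end{theorem}

The proof is in Appendix~\ref{app:cell}. With all $a_i=1$, part (a) gives the rate $n^{-1/(4t_i-2)}$ in cell $i$. This turns the heuristic reading of the bound in \cite{le} into a minimax statement for each cell. Part (c), with $k_0=1$, shows that $\rho_a(s,t)$ is the least exponent for which the inequality of Proposition~\ref{prop:inverse} can hold over all cells with at most $s$ fitted atoms, at most $t$ true atoms and index at least $a$.

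To compare (a) and (b), note from \eqref{eq:rho} that $\rho_a(s,t)$ never exceeds the least even integer that is at least $\sigma_a(t)$. So the MLE, which knows neither $\mathbf t$ nor $\mathbf a$, loses at most one in the exponent. It is minimax in cell $i$ whenever $\sigma_{a_i}(t_i)$ is even. It is also minimax when $t_i=d_0+1$ and $2d_0+1>3a_i$. In that case the Heinrich--Kahn rate $n^{-1/(4d_0+2)}$ is replaced by
\[
n^{-1/(2\lceil(2d_0+1)/a_i\rceil)}.
\]

\subsection{Generic Clusters}

The hardest clusters in Theorem~\ref{thm:cell} lie on rational curves, and typical large clusters are easier still. Let $d\ge2$ and $t=d_0+1\ge2$. Let $\Theta$ be the set of \emph{shapes} $\theta=(w_j,x_j)_{j\le t}$, where the $w_j$ are positive with sum one and the $x_j$ are distinct points of the open unit ball. Fix $i$, and for $0<\Delta\le b$ put
\[
G_{\theta,\Delta}=\sum_{l\ne i}\pi_{0l}\delta_{\gamma_{0l}}+\pi_{0i}\sum_{j\le t}w_j\delta_{\gamma_{0i}+\Delta x_j},\qquad
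g=\min\Big\{r\ge3:\binom{r+d}{d}>t(d+1)\Big\}.
\]
For fixed $d$, we have $g\sim((d+1)!\,t)^{1/d}$ as $t\to\infty$.

\begin{theorem}\label{thm:generic}
Assume (I), (E) and $(d,t)\notin\{(2,9),(3,8),(5,9)\}$. There is a relatively closed Lebesgue-null set $\mathcal N\subset\Theta$ such that, for each compact $\mathcal K\subset\Theta\setminus\mathcal N$,
\[
\sup_{\theta\in\mathcal K}\mathbb E_{G_{\theta,\Delta}}\Loss_i(\widehat G_n,G_{\theta,\Delta})\lesssim\min\{n^{-1/(2g)},\ n^{-1/2}\Delta^{1-g}\}.
\]
Suppose also that $\mathcal K$ has nonempty interior, and that $g=3$ or $\binom{g-1+d}{d}\ne t(d+1)$. Then for every estimator the same supremum is $\gtrsim\min\{\Delta,\ n^{-1/2}\Delta^{1-g}\}$. The constants may depend on $\mathcal K$, but not on $n$ or $\Delta$.
\end{theorem}

The two bounds match for all $\Delta\ge n^{-1/(2g)}$. The proof, in Appendix~\ref{app:generic}, rests on the identifiability theorem of \cite{cov}. The principle that generic identifiability from moments fixes the sample complexity is familiar from orbit recovery \cite{orbit}. Table~\ref{tab} compares the exponents.

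\begin{table}[h]
\centering
\begin{tabular}{ccccc}
\toprule
$(d,t)$ & MLE in \cite{le} & MLE, index $d$ & minimax, index $d$ & MLE, generic shape\\
\midrule
$(2,6)$ & 11 & 6 & 6 & 5\\
$(3,6)$ & 11 & 4 & 4 & 4\\
$(4,6)$ & 11 & 4 & 3 & 3\\
$(2,21)$ & 41 & 21 & 21 & 10\\
\bottomrule
\end{tabular}
\caption{The exponent $r$ in the bound $n^{-1/(2r)}$ for a cell with $t=d_0+1$ atoms.}\label{tab}
\end{table}

\section{Proof of Theorem~\ref{thm:upper}}\label{sec:proof}

We proceed in three steps.
\begin{itemize}
\item \textbf{Step 1} shows that a cluster of unit size is stably determined by moments of low degree. This is the main step.
\item \textbf{Step 2} rescales this result to clusters of any size.
\item \textbf{Step 3} isolates each Voronoi cell with a smooth cutoff.
\end{itemize}
In this section and in Appendix~\ref{app:poly}, the letters $x,y,z$ denote points of $\R^d$.

\subsection*{Step 1: Clusters of unit size}

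Fix $a\in[d]$. Call a set $\X$ in the closed unit ball \emph{regular} if $1\le|\X|\le k$ and $\dist(x,\aff T)\ge\kappa$ for all $x\in\X$ and $T\subset\X\setminus\{x\}$ with $1\le|T|\le a$. Nonempty subsets of regular sets are regular. For such $x$ and $T$ there is an affine function $A$ with
\begin{equation}\label{eq:affine}
A|_T=0,\qquad A(x)=1,\qquad\|\nabla A\|\le1/\kappa .
\end{equation}
Let $B_x$ be the closed ball with center $x$ and radius $\kappa/(2d+2)$. These balls are disjoint for $x\in\X$. Let $I_m(\X)$ be the space of polynomials in $\Pol_m$ that vanish on $\X$, and put
\[
\omega_{\X,m}(y)=\dist(y,\X)^2(1+\|y\|)^{2m-2}.
\]

\begin{lemma}\label{lem:poly}
Let $\X$ be regular and $m\in[k]$.
\begin{itemize}
\item[(i)] If $|\X|\le ma+1$, there are $\ell_x\in\Pol_m$, $x\in\X$, with $\|\ell_x\|\lesssim1$ and $\ell_x(x')=\one_{\{x=x'\}}$ on $\X$.
\item[(ii)] Let $T\subset\X$ have $a+1$ points and $Z\subset\R^d$ have at most $a$ points. There are $x\in T$ and an affine function $h$ with $h|_Z=0$, $h(x)=1$ and $\|\nabla h\|\le(d+1)/\kappa$.
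\item[(iii)] If $m\ge2$ and $|\X|\le ma$, an orthonormal basis $(P_j)$ of $I_m(\X)$ satisfies $\sum_jP_j^2\gtrsim\omega_{\X,m}$ on $\R^d$.
\item[(iv)] If $m\ge2$ and $|\X|\le ma$, then for each $x\in\X$ and $A\in\Pol_1$ there is $R\in\Pol_{2m}$ with $\|R\|\lesssim\|A\|$ and $|R-A\one_{B_x}|\lesssim\|A\|\,\omega_{\X,m}$ on $\R^d$.
\end{itemize}
\end{lemma}

The lemma is proved in Appendix~\ref{app:poly}. For $\nu$ supported in $\X$ and any $\nu'$, define
\[
L_\X(\nu,\nu')=\int\dist(y,\X)^2\,d\nu'(y)+\sum_{x\in\X}M_1\big((\nu'-\nu)|_{B_x}\big).
\]
This quantity is subadditive in the pair $(\nu,\nu')$. If the two masses are equal, then
\begin{equation}\label{eq:WL}
W_2^2(\nu,\nu')\lesssim L_\X(\nu,\nu').
\end{equation}
Indeed, moving each atom of $\nu'$ to a nearest point of $\X$ costs the first term of $L_\X$. That term also controls the mass of $\nu'$ outside the balls $B_x$, so the resulting measure differs from $\nu$ by $O(L_\X)$ in total variation.

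\begin{lemma}\label{lem:even}
Let $\X$ be regular and $2\le m\le k$. If $\nu$ is supported in a nonempty $\X_0\subset\X$ with $|\X_0|\le ma$, then $L_\X(\nu,\nu')\lesssim M_{2m}(\nu'-\nu)$ for every $\nu'$ on $\R^d$.
\end{lemma}

\begin{proof}
Apply Lemma~\ref{lem:poly}(iii) to $\X_0$:
\[
\int\omega_{\X_0,m}\,d\nu'\lesssim\sum_j\int P_j^2\,d(\nu'-\nu)\lesssim M_{2m}(\nu'-\nu).
\]
This bounds the first term of $L_\X$. It also bounds the terms with $x\notin\X_0$, since then $\omega_{\X_0,m}\gtrsim1$ on $B_x$ and $\nu(B_x)=0$. For $x\in\X_0$, integrate the polynomial of Lemma~\ref{lem:poly}(iv) against $\nu'-\nu$.
\end{proof}

Sums of squares are a standard way to certify a positive measure, see for instance \cite{wy,ghjv}, but they only reach even degrees. The next result also reaches odd degrees, by multiplying with an affine function adapted to $\nu'$. Discarding terms with a hyperplane is an idea that also underlies Kruskal's argument \cite{kruskal}.

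\begin{proposition}\label{prop:unit}
Let $s,t\in[k]$ and $4\vee q_a(s,t)\le r\le2k-1$. Let $\nu$ have a regular support $\X$ with $|\X|\le t$, and let $\nu'$ have at most $s$ atoms, located anywhere in $\R^d$. Then
\[
L_\X(\nu,\nu')\lesssim M_r(\nu'-\nu),
\]
with a constant depending only on $d,k,\kappa$.
\end{proposition}

\begin{proof}
Put $\eta=M_r(\nu'-\nu)$, $m=\lfloor r/2\rfloor\ge2$ and $\Y=\supp(\nu')$. By Lemma~\ref{lem:even} we may assume $|\X|>ma$. Let $\X_0$ consist of the $ma$ heaviest atoms of $\nu$. Let $x_1$ be the next heaviest and $w$ its weight.

Let $K$ be a large constant, chosen below. If $w\le K\eta$, then replacing $\nu$ by $\nu|_{\X_0}$ changes both sides by $O(\eta)$, and Lemma~\ref{lem:even} gives the result. Assume from now on that $w>K\eta$.

\smallskip
\emph{Selecting atoms of $\nu'$.}
Let $U\subset\Pol_m$ be spanned by the polynomials of Lemma~\ref{lem:poly}(i) for $\X_0\cup\{x_1\}$. Then $\dim U=ma+1$ and $\int Q^2d\nu\gtrsim w\|Q\|^2$ on $U$. Since $|\int Q^2d(\nu'-\nu)|\lesssim\eta\|Q\|^2$, a large enough $K$ gives
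\begin{equation}\label{eq:gram}
\int Q^2\,d\nu'\gtrsim w\|Q\|^2,\qquad Q\in U.
\end{equation}
In particular $|\Y|\ge ma+1$. Hence $2\lceil(s\wedge t)/a\rceil\ge2m+2>r$, and the hypothesis $q_a(s,t)\le r$ forces $s+t\le ra+1$. As $s+t\ge2ma+2$, it follows that $r=2m+1$.

Choose a basis $(Q_j)$ of $U$ that is orthonormal in $L^2(\nu')$. The matrix $(\nu'\{y\}^{1/2}Q_j(y))_{y\in\Y,\,j}$ has orthonormal columns. By the Cauchy--Binet formula, some set $\Y_0\subset\Y$ of $ma+1$ rows has squared determinant at least $2^{-k}$. The singular values of this square submatrix are at most one, so each is at least $2^{-k/2}$. Together with \eqref{eq:gram}, this shows that every function $\psi$ on $\Y_0$ is the restriction of some $Q\in U$ with
\begin{equation}\label{eq:interp}
w\|Q\|^2\lesssim\int_{\Y_0}\psi^2\,d\nu'.
\end{equation}
The set of remaining points, $Z=(\X\setminus\X_0)\cup(\Y\setminus\Y_0)$, satisfies
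\[
|Z|\le s+t-2ma-1\le a.
\]

\emph{A certificate of odd degree.}
Let $T\subset\X$ be any set of $a+1$ points, and take $x\in T$ and $h$ from Lemma~\ref{lem:poly}(ii). Then $x\in\X_0$, $\|h\|\lesssim1$, and $h\ge1/2$ on $B_x$.

Let $P\in I_m(\X_0)$ with $\|P\|\le1$. The atoms of $\nu$ outside $\X_0$ have weight at most $w$, so $\int P^2d\nu'\lesssim w+\eta\lesssim w$. By \eqref{eq:interp} there is $Q\in U$ with $Q=\operatorname{sign}(h)P$ on $\Y_0$ and $\|Q\|\lesssim1$. The weight $w$ has cancelled.

The polynomial $hPQ$ has degree at most $r$, vanishes on $\X$, and equals $|h|P^2$ on $\Y$. Therefore $\int|h|P^2d\nu'\lesssim\eta$. Sum over an orthonormal basis of $I_m(\X_0)$ and use Lemma~\ref{lem:poly}(iii). With $\omega=\omega_{\X_0,m}$, this gives
\begin{equation}\label{eq:odd}
\int|h|\,\omega\,d\nu'\lesssim\eta .
\end{equation}

Now let $A\in\Pol_1$ with $\|A\|\le1$. Apply Lemma~\ref{lem:poly}(iv) to $\X_0$ and to the first-order Taylor polynomial of $A/h$ at $x$. Since $\|y-x\|^2\le2|h|\omega$ on $B_x$, the resulting $R$ satisfies
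\[
|hR-A\one_{B_x}|\lesssim|h|\,\omega\quad\text{on }\R^d.
\]
The right side vanishes on $\X$, and $hR\in\Pol_r$. Integrating against $\nu'-\nu$ and using \eqref{eq:odd}, we obtain
\begin{equation}\label{eq:settled}
\int_{B_x}\|y-x\|^2\,d\nu'+M_1\big((\nu'-\nu)|_{B_x}\big)\le C\eta,
\end{equation}
where $C$ depends only on $d,k,\kappa$.

\smallskip
\emph{The remaining atoms.}
We have shown that every $a+1$ points of $\X$ include one that satisfies \eqref{eq:settled}. So \eqref{eq:settled} holds for all $x$ outside some $\X'\subset\X$ with $|\X'|=a$. Let $B=\bigcup_{x\in\X\setminus\X'}B_x$. By \eqref{eq:settled} and Taylor's formula,
\[
L_\X(\nu|_B,\nu'|_B)\lesssim\eta,\qquad M_4\big((\nu'-\nu)|_B\big)\lesssim\eta.
\]
Hence $M_4((\nu'-\nu)|_{B^c})\lesssim\eta$. The measure $\nu|_{B^c}$ is supported in $\X'$, so Lemma~\ref{lem:even} with $m=2$ gives $L_\X(\nu|_{B^c},\nu'|_{B^c})\lesssim\eta$. Subadditivity completes the proof.
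\end{proof}

\subsection*{Step 2: Clusters of any size}

\begin{proposition}\label{prop:cell}
Let $s,t\in[k]$ and $a\in[d]$. Let $\nu,\nu'$ be measures on $\Gamma$ of mass at most one, with at most $t$ and $s$ atoms respectively, and suppose $\ind(\supp(\nu))\ge a$. Then
\[
\POT_1(\nu,\nu')^{\rho_a(s,t)}\lesssim M_{2k-1}(\nu'-\nu).
\]
If also $s=t$ and $\ind(\supp(\nu'))\ge a$, the exponent may be replaced by $\sigma_a(t)$.
\end{proposition}

\begin{proof}
Let $r$ be the claimed exponent and $\epsilon=M_{2k-1}(\nu'-\nu)\lesssim1$. The masses differ by at most $\epsilon$. Scale the heavier measure down to the mass of the lighter one, which changes its moments by $O(\epsilon)$. It then suffices to prove $W_1(\nu,\nu')\lesssim\epsilon^{1/r}$ for equal positive masses.

If $a=1$, $s=1$ or $t\le2$, then $r=q_1(s,t)$ in both statements, and this is Lemma~\ref{lem:any} in Appendix~\ref{app:aux}. Otherwise one of the following holds.
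\begin{itemize}
\item $r\ge4\vee q_a(s,t)$, and $\supp(\nu)$ is $a$-general.
\item $r=3\ge q_a(s,t)$, and both supports are $a$-general. (In the first statement, $r=3$ forces $s=2$.) In this case we exchange the measures if necessary, so that $\supp(\nu)$ has the larger diameter.
\end{itemize}
Let $\Delta=\diam\supp(\nu)$ and $z\in\supp(\nu)$. Comparing second moments gives
\begin{equation}\label{eq:trivial}
W_2^2(\nu,\nu')\le2\int\|y-z\|^2\,d(\nu+\nu')\lesssim\Delta^2+\epsilon .
\end{equation}
This suffices if $\Delta\le\epsilon^{1/r}$, since $W_1\le W_2$ for masses at most one.

If $\Delta>\epsilon^{1/r}$, push both measures forward by $y\mapsto(y-z)/\Delta$. The support of $\nu$ becomes regular, and the moments of degree at most $r$ differ by $O(\epsilon\Delta^{-r})$. Apply Proposition~\ref{prop:unit} and \eqref{eq:WL} in the first case, and Lemma~\ref{lem:cubic} of Appendix~\ref{app:poly} in the second. Scaling back gives $W_2^2(\nu,\nu')\lesssim\epsilon\Delta^{2-r}\le\epsilon^{2/r}$.
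\end{proof}

\subsection*{Step 3: Localization}

\begin{proof}[Proof of Proposition~\ref{prop:inverse}]
Fix $i$. Put $Z=\supp(G)\cup\supp(G')$, $\tau=\delta/(2k)$ and $u=\dist(\cdot,\V^i)$. We claim that, for some $j\in[2k]$, every point of $Z\cap\V^{i,j}$ is at distance at least $\tau/2$ from every point of $Z\setminus\V^{i,j}$.

Consider the $2k$ disjoint open intervals $((j-\frac12)\tau,(j+\frac12)\tau)$. If one of them misses $u(Z)$, its index works, because $u$ is $1$-Lipschitz. Otherwise $|Z|=2k$ and each interval contains exactly one value. Then $j=1$ works: either $Z\cap\V^{i,1}$ is empty, or it is a single point with $u<\tau$ while all other points have $u>3\tau/2$.

Fix a smooth $\psi$ with $\psi(0)=1$ that vanishes outside the open unit ball, and let
\[
\chi(y)=1-\prod_{z\in Z\cap\V^{i,j}}\big(1-\psi(2(y-z)/\tau)\big).
\]
Then $\chi=\one_{\V^{i,j}}$ on $Z$ and $\|\chi\|_{2k-1,\Gamma}\lesssim1$. Apply Lemma~\ref{lem:moment} of Appendix~\ref{app:aux} to the functions $\chi(y)y^\alpha$:
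\[
M_{2k-1}\big((G'-G)|_{\V^{i,j}}\big)\lesssim\M(G,G')\lesssim\|p_{G'}-p_G\|_1 .
\]
By Proposition~\ref{prop:cell}, the left side dominates the $i$-th term of $\GVPOT$. (If one restriction is zero, that term is at most the difference of the masses.) Now sum over $i\le k_0\le k$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Take $G'=\widehat G_n$ in Proposition~\ref{prop:inverse}, take expectations, and apply Proposition~\ref{prop:density}.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

The number of atoms in a Voronoi cell does not by itself determine how well they can be estimated. The exponent $s+t-1$ is the price of collinear clusters, and the MLE benefits automatically when the true atoms spread in more directions. We have found the optimal exponent for each affine index, and the minimax rate of each cell.

Several questions remain. Our constants depend on $\kappa$, $d$ and $k$ in a way that we have not tracked. An index of at least two forces the distances within a cluster to be comparable, so clusters with several very different scales receive only the exponent $\rho_1$. Finally, when the exponents in parts (a) and (b) of Theorem~\ref{thm:cell} differ, we have not shown that the unconstrained MLE really has the slower rate.

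\appendix

\section{Polynomials on Regular Sets}\label{app:poly}

\subsection{Proof of Lemma~\ref{lem:poly}}

Part (iii) is a uniform version of the classical fact that $ma$ points in general position in projective $a$-space are cut out by forms of degree $m\ge2$; see \cite[Lecture~1]{harris}.

\emph{(i)} Split $\X\setminus\{x\}$ into at most $m$ groups of at most $a$ points, and multiply the corresponding functions \eqref{eq:affine}.

\emph{(ii)} The functions \eqref{eq:affine} for the pairs $(x,T\setminus\{x\})$, $x\in T$, span a space of dimension $a+1$. This space contains some $h\ne0$ that vanishes on $Z$. Normalize it so that $\max_T|h|=h(x)=1$ for some $x\in T$. Then $\|\nabla h\|\le(a+1)/\kappa$.

\emph{(iii)} Identify $P\in\Pol_m$ with its homogenization, a form of degree $m$ on $\R^{d+1}$, and write $\hat x=(1,x)$. We prove two claims.

\emph{Claim 1: if all of $I_m(\X)$ vanishes at $u\in\R^{d+1}\setminus\{0\}$, then $u$ is proportional to some $\hat x$, $x\in\X$.}
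By duality, $u^{\otimes m}=\sum_{x\in T}c_x\hat x^{\otimes m}$ for a nonempty $T\subset\X$ and nonzero $c_x$. View both sides as matrices, separating the first tensor factor from the others. By (i), the vectors $\hat x$, $x\in T$, have rank at least $|T|\wedge(a+1)$, and the vectors $\hat x^{\otimes(m-1)}$ have rank at least $|T|\wedge((m-1)a+1)$. Sylvester's rank inequality gives
\[
1\ge\min\{|T|,\ a+1,\ (m-1)a+1,\ ma+2-|T|\}.
\]
The last three entries are at least two, so $|T|=1$.

\emph{Claim 2: for $x\in\X$, the map $P\mapsto\nabla P(x)$ sends $I_m(\X)$ onto $\R^d$.}
This is clear if $|\X|=1$. Otherwise let $v\ne0$, and choose $T\subset\X\setminus\{x\}$ with $|T|=a\wedge(|\X|-1)$. The vectors $x'-x$, $x'\in T$, are linearly independent. We can therefore delete one point of $T$, leaving $T'$, so that $v$ is not in the span of $\{x'-x:x'\in T'\}$. Take an affine $A$ that vanishes on $T'\cup\{x\}$ and has $\partial_vA\ne0$. At most $(m-1)a$ points of $\X$ lie outside $T'\cup\{x\}$. By (i), some $\ell\in\Pol_{m-1}$ vanishes on them and has $\ell(x)=1$. Then $A\ell\in I_m(\X)$ and $\partial_v(A\ell)(x)\ne0$, which proves the claim.

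Ordered regular sets of a given size form a compact space. By (i), $I_m(\X)$ has constant dimension on this space, so it varies continuously with $\X$, and so does $S_\X=\sum_jP_j^2$. By Claim 2 and compactness, the Hessian of $S_\X$ at each $x\in\X$ is uniformly positive definite. Hence $S_\X(y)\gtrsim\dist(y,\X)^2$ when $\dist(y,\X)\le c$, for a uniform $c>0$.

Next consider the pairs $(\X,u)$ in which $u=(u_0,u')$ is a unit vector with $\|u'-u_0x\|\ge c|u_0|$ for all $x\in\X$. They form a compact set, on which the homogenization of $S_\X$ is positive by Claim 1. Thus $S_\X(y)\gtrsim(1+\|y\|)^{2m}$ when $\dist(y,\X)\ge c$.

\emph{(iv)} By Claim 2 and compactness, there is $P\in I_m(\X)$ with $\|P\|\lesssim\|A\|$ and $\nabla P(x)=\nabla A-2A(x)\nabla\ell_x(x)$. The polynomial $R=A(x)\ell_x^2+\ell_xP$ agrees with $A$ to first order at $x$, and vanishes together with its gradient at the other points of $\X$. Taylor's formula gives the bound on the balls $B_{x'}$, $x'\in\X$. Outside them, $\omega_{\X,m}\gtrsim(1+\|y\|)^{2m}$ and the bound is immediate.\qed

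\subsection{Moments of Degree Three}

We use the matroid partition theorem \cite{ef}. Given matroids on a finite set $E$ with rank functions $\mathrm{rk}_1,\mathrm{rk}_2,\mathrm{rk}_3$, the set $E$ can be partitioned into $E_1,E_2,E_3$ with $E_j$ independent in the $j$-th matroid if and only if $|E'|\le\sum_j\mathrm{rk}_j(E')$ for all $E'\subset E$. Its use for interpolation follows \cite{nt}.

\begin{lemma}\label{lem:cubic}
Let $a\ge2$. Let $\nu,\nu'$ have equal masses and supports $\X,\Y$ with at most $k$ points each. Suppose that $\X$ is regular, that $\Y$ is $a$-general with $\diam\Y\le1$, and that $q_a(|\Y|,|\X|)\le3$. Then $W_2^2(\nu,\nu')\lesssim M_3(\nu'-\nu)$.
\end{lemma}

\begin{proof}
Put $\eta=M_3(\nu'-\nu)$. The last hypothesis says that $|\X|+|\Y|\le3a+1$ or $|\X|\wedge|\Y|\le a$. For $\|z\|\le3$, let $u_z=\int\|y-z\|^2d\nu$ and $u'_z=\int\|y-z\|^2d\nu'$. Then
\begin{equation}\label{eq:uv}
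W_2^2(\nu,\nu')\le2(u_z+u'_z),\qquad|u_z-u'_z|\lesssim\eta .
\end{equation}
If some point of $\Y$ has norm greater than $3$, then $u'_0\ge4u_0$ and \eqref{eq:uv} gives the result. So assume that $\Y$ lies in the ball of radius $3$.

\emph{Pruning.} Suppose $|\Y|\le a<|\X|$. Apply Lemma~\ref{lem:poly}(ii) to $Z=\Y$ and the $a+1$ heaviest atoms of $\nu$. One of these has weight at most $\int h^2d(\nu-\nu')\lesssim\eta$. We may therefore move all but the $a$ heaviest atoms onto the heaviest one, at a cost $O(\eta)$ in both $W_2^2$ and $M_3$. After this step, $|\X|\le3a-1$ in all cases.

Let $\vartheta>0$ be a small constant.

\emph{Case 1: $\diam\Y\le\vartheta$.}
Pick $y_0\in\Y$. If $\dist(y_0,\X)\ge2\vartheta$, then $u_{y_0}\ge4u'_{y_0}$ and \eqref{eq:uv} applies. Otherwise $\Y$ lies within $3\vartheta$ of some $z\in\X$. For $x\in\X\setminus\{z\}$, split $\X\setminus\{x,z\}$ into three possibly empty groups of at most $a-1$ points. Add $z$ to each group and multiply the three functions \eqref{eq:affine}. The resulting cubic is the indicator of $x$ on $\X$, and its absolute value on $\Y$ is at most $3\vartheta\kappa^{-3}\|y-z\|^2$. Thus $\nu\{x\}\lesssim\eta+\vartheta u'_z$, and so $u_z\lesssim\eta+\vartheta u'_z$, with constants independent of $\vartheta$. For $\vartheta$ small enough, \eqref{eq:uv} gives $u_z+u'_z\lesssim\eta$.

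\emph{Case 2: $\diam\Y>\vartheta$.}
Now $\Y/3$ is regular with constant $\kappa\vartheta/3$. If $|\X|\le a<|\Y|$, we prune $\Y$ as above. So we may assume $|\X|+|\Y|\le3a+1$. It suffices to prove $W_1\lesssim\eta$ for all such pairs with $\X$ and $\Y/3$ regular.

Suppose that $\eta/W_1\to0$ along a sequence of such pairs. Passing to a subsequence, the supports have fixed sizes and converge to sets $\X,\Y$ with the same regularity. Near $z\in\X\cup\Y$, write $\nu'_n-\nu_n$ as
\[
\alpha_{z,n}\delta_{x_n}+\beta_{z,n}\frac{\delta_{y_n}-\delta_{x_n}}{\|y_n-x_n\|},
\]
where the second term is present only if two distinct atoms $x_n,y_n$ tend to $z$. By Kantorovich duality, $W_1\lesssim\sum_z(|\alpha_{z,n}|+|\beta_{z,n}|)$. Divide by this sum and pass to a further subsequence. We obtain unit vectors $v_z$, and coefficients that are not all zero, with
\begin{equation}\label{eq:relation}
\sum_{z\in\X\cup\Y}\alpha_zP(z)+\sum_{z\in\X\cap\Y}\beta_z\,\partial_{v_z}P(z)=0\qquad\text{for all }P\in\Pol_3 .
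\end{equation}

Fix $z$. Let $n_z=2$ if $z\in\X\cap\Y$, and $n_z=1$ otherwise. Let $E$ be the disjoint union of $\X\setminus\{z\}$ and $\Y\setminus\{z\}$, with the linear matroid of the vectors $e-z$. A flat of dimension $j<a$ contains at most $j+1$ points of each of $\X$ and $\Y$. So a subset of $E$ of rank $j\ge1$ has at most $2j+2-n_z$ elements if $j<a$, and it has at most $3a+1-n_z$ elements in any case. Either way it has at most $3j+1-n_z$ elements.

Let $n_z=2$. The partition theorem splits $E$ into $E_1$, independent modulo $v_z$, and two independent sets $E_2,E_3$. Choose affine functions $A_j$ vanishing on $E_j$, with $A_1(z)=0$, $\partial_{v_z}A_1=1$ and $A_2(z)=A_3(z)=1$. The two copies of any other point of $\X\cap\Y$ lie in different classes, so $A_1A_2A_3$ has zero gradient there. Inserting this cubic in \eqref{eq:relation} gives $\beta_z=0$.

Thus all $\beta_z$ vanish. For any $z$, split $E$ into three independent sets and take $A_j$ vanishing on $E_j$ with $A_j(z)=1$. Then \eqref{eq:relation} gives $\alpha_z=0$, a contradiction.
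\end{proof}

\section{Proofs of Theorems~\ref{thm:cell} and~\ref{thm:generic}}

\subsection{Proof of Theorem~\ref{thm:cell}}\label{app:cell}

\noindent\textbf{Upper bounds.}
Let $G\in\mathcal C(\mathbf t,\mathbf a)$, $G'\in\Gk$ and $\epsilon=\M(G,G')$. Choose smooth functions $0\le\chi_l\le1$ that equal one on $\mathbb B_l$ and are supported within $2b$ of $\gamma_{0l}$. On $\Gamma$ we have $|\one_{\V^i}-\chi_i|\le1-\sum_l\chi_l$. The right side vanishes on $\supp(G)$, so its integral against $G'$ is $O(\epsilon)$ by Lemma~\ref{lem:moment}. Applying that lemma also to $\chi_i(y)y^\alpha$, we get
\begin{equation}\label{eq:cellmoment}
M_{2k-1}\big((G'-G)|_{\V^i}\big)\lesssim\epsilon .
\end{equation}

If $G'\in\mathcal C(\mathbf t,\mathbf a)$, Proposition~\ref{prop:cell} gives $\Loss_i(G',G)^{\sigma_{a_i}(t_i)}\lesssim\epsilon$.

For general $G'$, there is $c>0$ such that $\epsilon\le c$ implies $\int\chi_l\,dG'>0$ for every $l$. In that case $G'$ has at most $d_0+1$ atoms in $\V^i$, and Proposition~\ref{prop:cell} gives $\Loss_i(G',G)^{\rho_{a_i}(d_0+1,t_i)}\lesssim\epsilon$. For $\epsilon>c$ this bound holds because $\Loss_i$ is bounded.

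Lemma~\ref{lem:moment}, Proposition~\ref{prop:density}(b) and Jensen's inequality now prove (b) and the upper bound in (a).

\medskip
\noindent\textbf{Lower bounds.}
We transplant the usual univariate moment matching to a rational normal curve, whose poles control the signs.

\begin{lemma}\label{lem:curve}
There is $\kappa_0(d,k)>0$ with the following property. For $\kappa\le\kappa_0$, $a\in[d]$ and $s,t\in[k]$, there are distinct probability measures $H,H'$ on the unit ball with at most $t$ and $s$ atoms, whose supports are $a$-general and whose moments agree up to degree $q_a(s,t)-1$.
\end{lemma}

\begin{proof}
Put $r=q_a(s,t)-1$, $m=\lfloor r/2\rfloor$ and $N=ra+1$. By \eqref{eq:rho},
\begin{equation}\label{eq:room}
s+t\ge N+1,\qquad s\wedge t\ge ma+1 .
\end{equation}
For distinct reals $c_1,\dots,c_a\notin\{0,\dots,N\}$, define
\[
\xi(v)=\Big(\frac1{v-c_1},\dots,\frac1{v-c_a},0,\dots,0\Big),\quad
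\Pi(v)=\prod_{l=1}^a(v-c_l),\quad
\lambda_j=(-1)^j\binom Nj\Pi(j)^r .
\]
By partial fractions, the affine functions of $\xi(v)$ are exactly the ratios $p(v)/\Pi(v)$ with $\deg p\le a$. So any $a+1$ or fewer of the points $\xi(0),\dots,\xi(N)$ are affinely independent. For $P\in\Pol_r$, the function $\Pi^r\cdot(P\circ\xi)$ is a polynomial of degree less than $N$, so its $N$-th finite difference vanishes. Hence $\mu=\sum_{j=0}^N\lambda_j\delta_{\xi(j)}$ annihilates $\Pol_r$.

If $r$ is even, take $c_l=N+l$. The $\lambda_j$ alternate in sign, and each sign occurs $ma+1$ times.

If $r$ is odd, take each $c_l$ equal to either $2ma+l+\frac12$ or $N+l$. The first $2ma+2$ coefficients alternate in sign. The choice of $c_l$ decides whether $\lambda_{2ma+l}$ and $\lambda_{2ma+l+1}$ have the same sign, so the signs of the last $a$ coefficients can be prescribed freely relative to that of $\lambda_0$.

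In both cases, by \eqref{eq:room}, we can arrange that at most $t$ coefficients have one sign and at most $s$ have the other. Normalize the two parts of $\mu$ and dilate them into the unit ball. Only finitely many triples $(a,s,t)$ occur, so a single $\kappa_0$ works.
\end{proof}

Let $H\ne H'$ be fixed probability measures on the unit ball, with at most $d_0+1$ atoms each, whose moments agree up to degree $r-1$. For $\Delta\le b$, obtain $G_\Delta$ and $G'_\Delta$ from $G_0$ by replacing $\delta_{\gamma_{0i}}$ with the images of $H$ and $H'$ under $y\mapsto\gamma_{0i}+\Delta y$. Then $\Loss_i(G'_\Delta,G_\Delta)\asymp\Delta$ and $\M(G_\Delta,G'_\Delta)\lesssim\Delta^r$. By \eqref{eq:chi} in Appendix~\ref{app:density},
\[
\|p_{G'_\Delta}-p_{G_\Delta}\|_1^2\le\chi^2(p_{G'_\Delta},p_{G_\Delta})\lesssim\Delta^{2r}.
\]
For (c), apply Lemma~\ref{lem:curve} to $(a,s,t)$ or to $(1,s,t\wedge2)$, according to which term attains the maximum in \eqref{eq:rho}. In the second case $H$ has at most two atoms, so its support has index $d$.

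For (a), let $r=\sigma_{a_i}(t_i)$. Either $r=q_{a_i}(t_i,t_i)$, or $t_i\ge2$ and $r=3=q_1(2,2)$. In both cases Lemma~\ref{lem:curve} provides $G_\Delta,G'_\Delta\in\mathcal C(\mathbf t,\mathbf a)$. Take $\Delta=cn^{-1/(2r)}$ with $c$ so small that the $\chi^2$ divergence is at most $1/(2n)$. The two laws of the sample are then within $1/2$ in total variation.

If $\phi$ is $1$-Lipschitz and vanishes somewhere in $\Gamma$, then $|\int\phi\,d(\nu-\nu')|\le(1\vee\diam\Gamma)\POT_1(\nu,\nu')$. By Kantorovich duality, every $\check G$ therefore satisfies
\[
\Loss_i(\check G,G_\Delta)+\Loss_i(\check G,G'_\Delta)\gtrsim\Loss_i(G'_\Delta,G_\Delta)\asymp\Delta .
\]
Integrating against the minimum of the two sample densities gives the lower bound.\qed

\subsection{Proof of Theorem~\ref{thm:generic}}\label{app:generic}

We use \cite[Theorem~1.1]{cov}. It states that, if $g\ge3$ and $t(d+1)<\binom{g+d}d$, then a general sum of $t$ $g$-th powers of complex linear forms in $d+1$ variables has a unique such decomposition, unless $(g,d,t)$ is $(6,2,9)$, $(4,3,8)$ or $(3,5,9)$.

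\medskip
\noindent\textbf{Upper bound.}
Write $H_\theta=\sum_jw_j\delta_{x_j}$, and let $\mathbf m(\theta)$ be its vector of moments of degree at most $g$. Extend this polynomial map to the complex affine space $\{\sum_jw_j=1\}$. Up to multinomial factors, $\mathbf m(\theta)$ lists the coefficients of the form $\sum_jw_j(z_0+x_j^\top z)^g$. Uniqueness of a decomposition is unaffected by scaling the form, so the cited theorem applies to a general point of this space.

Every moment $m_\alpha(\theta)=\sum_jw_jx_j^\alpha$ is therefore constant on the general fiber of $\mathbf m$. A generically injective dominant map of complex varieties is birational. Applying this to the projection from the image of $(\mathbf m,m_\alpha)$ to the image of $\mathbf m$, we see that $m_\alpha$ is a rational function of $\mathbf m$. So there are polynomials $A_\alpha$ and $B$, with $B\circ\mathbf m\not\equiv0$, such that
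\[
B(\mathbf m(\theta))\,m_\alpha(\theta)=A_\alpha(\mathbf m(\theta)),\qquad|\alpha|\le2t .
\]
These are polynomial identities, so they hold for every probability measure with at most $t$ atoms. Let $\mathcal N$ be the zero set of $B\circ\mathbf m$ in $\Theta$.

Let $\theta\in\mathcal K$, let $H'$ be any probability measure on $\R^d$ with at most $t$ atoms, and put $\eta=M_g(H'-H_\theta)$. We claim that
\begin{equation}\label{eq:lip}
W_1(H',H_\theta)\lesssim\eta .
\end{equation}
Since $W_1\lesssim1+\sqrt\eta$, we may assume that $\eta$ is small. The functions $A_\alpha/B$ have bounded gradients on a neighborhood of $\mathbf m(\mathcal K)$, so $M_{2t}(H'-H_\theta)\lesssim\eta$. Apply Lemma~\ref{lem:even} with $a=1$, $m=t$, and $\kappa$ a lower bound for the separation of the atoms over $\mathcal K$. It gives $L_\X(H_\theta,H')\lesssim\eta$ for $\X=\supp(H_\theta)$. For small $\eta$, each of the $t$ balls $B_{x_j}$ then contains an atom of $H'$, hence exactly one, say $x'_j$ with weight $w'_j$. Moreover $|w'_j-w_j|+\|w'_jx'_j-w_jx_j\|\lesssim\eta$. This proves \eqref{eq:lip}.

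Now let $G'\in\Gk$ and $\epsilon=\M(G_{\theta,\Delta},G')$. If $\epsilon$ is small, then, as in Appendix~\ref{app:cell}, the restriction $G'|_{\V^i}$ has at most $t$ atoms and satisfies \eqref{eq:cellmoment}. Normalize it and push it forward by $y\mapsto(y-\gamma_{0i})/\Delta$. This gives a measure $H'$ with $\eta\lesssim\epsilon\Delta^{-g}$. By \eqref{eq:lip} and \eqref{eq:trivial},
\[
\Loss_i(G',G_{\theta,\Delta})\lesssim\min\{\epsilon\Delta^{1-g},\ \Delta+\sqrt\epsilon\}\lesssim\min\{\epsilon\Delta^{1-g},\ \epsilon^{1/g}\}.
\]
This also holds when $\epsilon$ is bounded away from zero. Finally, $\mathbb E\,\epsilon\lesssim n^{-1/2}$ for $G'=\widehat G_n$, and Jensen's inequality gives the upper bound.

\medskip
\noindent\textbf{Lower bound.}
Consider the map sending $\theta\in\Theta$ to its moments of degrees $1,\dots,g-1$. Its differential is nowhere injective. For $g>3$, this holds because $\binom{g-1+d}d-1<t(d+1)-1=\dim\Theta$. For $g=3$, move $x_1$ and $x_2$ along the line through them and transfer weight between them. These three parameters are subject to only two moment constraints.

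Apply the constant rank theorem at a point where the rank is maximal over the interior of $\mathcal K$. It gives a smooth curve $\theta_u\in\mathcal K$ with nonzero velocity, along which these moments are constant. The atoms are distinct and the weights are positive, so for small $u>0$,
\[
\Loss_i(G_{\theta_u,\Delta},G_{\theta_0,\Delta})\asymp u\Delta,\qquad\M(G_{\theta_u,\Delta},G_{\theta_0,\Delta})\lesssim u\Delta^g .
\]
Take $u=c\min\{1,n^{-1/2}\Delta^{-g}\}$ and repeat the two-point argument of Appendix~\ref{app:cell}.\qed

\section{Proof of the Density Estimation Rate}\label{app:density}

We prove Proposition~\ref{prop:density}(b). Lemma~\ref{lem:moment} with $\phi=f(x\mid\cdot)$ gives $|p_{G'}-p_{G''}|\lesssim\Lambda\,\M(G',G'')$ pointwise. By convexity of $v\mapsto1/v$ and (E), $\int\Lambda^2/p_G\lesssim1$ uniformly in $G$. In particular,
\begin{equation}\label{eq:chi}
\chi^2(p_{G'},p_G)=\int\frac{(p_{G'}-p_G)^2}{p_G}\lesssim\M(G,G')^2 .
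\end{equation}

Fix $G\in\mathcal C$. Let $\mathsf h$ be the Hellinger distance, put $\bar p_{G'}=(p_{G'}+p_G)/2$, and let
\[
\mathcal F(R)=\{\bar p_{G'}^{1/2}:G'\in\mathcal C,\ \mathsf h(\bar p_{G'},p_G)\le R\}.
\]
Write $H_B(u,\mathcal F(R))$ for the $L^2$ bracketing entropy of this class. Suppose that
\[
\Psi(R)\ge R\vee\int_0^RH_B^{1/2}(u,\mathcal F(R))\,du
\]
and that $\Psi(R)/R^2$ is nonincreasing. Then \cite[Theorem~7.4]{vdg} states that, for a universal constant $c$,
\[
\mathbb P_G\big(\mathsf h(p_{\widetilde G_n},p_G)>R\big)\le c\,e^{-nR^2/c^2}\qquad\text{whenever }\sqrt nR^2\ge c\Psi(R).
\]

Every $G'$ that occurs in $\mathcal F(R)$ has $\M(G,G')\lesssim\|p_{G'}-p_G\|_1\lesssim R$, by Lemma~\ref{lem:moment}. The distance $\M$ comes from a norm on a space of fixed finite dimension $J$. So for $u\le R$ these measures have a $u$-net $(G_j)$ in $\M$ with at most $(CR/u)^J$ elements. If $\M(G',G_j)\le u$, then
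\[
|\bar p_{G'}^{1/2}-\bar p_{G_j}^{1/2}|\le\frac{|p_{G'}-p_{G_j}|}{\sqrt{p_G}}\lesssim\frac{u\Lambda}{\sqrt{p_G}},
\]
and the right side has $L^2$ norm $O(u)$. Hence $H_B(u,\mathcal F(R))\le J\log(C'R/u)$, and we may take $\Psi(R)=C''R$, uniformly in $G$. Integrating the tail bound and using $\|p-p'\|_1\lesssim\mathsf h(p,p')$ completes the proof.\qed

\section{Auxiliary Results}\label{app:aux}

We use Kergin interpolation \cite{kergin,micchelli}. Let $K\subset\Gamma$ be compact and convex, let $z_1,\dots,z_N\in K$, with repetitions allowed, and let $\phi$ be of class $C^{N-1}$. Write $[z_1,\dots,z_j]\psi$ for the integral of $\psi(\sum_l\lambda_lz_l)$ over the standard simplex, whose volume is normalized to $1/(j-1)!$. The polynomial
\[
P(y)=\sum_{j=0}^{N-1}[z_1,\dots,z_{j+1}]\,\partial_{y-z_1}\cdots\partial_{y-z_j}\phi
\]
belongs to $\Pol_{N-1}$ and agrees with $\phi$ at each $z_j$. If $\phi$ is of class $C^N$, then
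\[
\phi(y)-P(y)=[z_1,\dots,z_N,y]\,\partial_{y-z_1}\cdots\partial_{y-z_N}\phi .
\]
For $N\le2k$ and $y\in K$, these formulas give
\begin{equation}\label{eq:kergin}
\|P\|\lesssim\|\phi\|_{N-1,K},\qquad|\phi(y)-P(y)|\lesssim\|\phi\|_{N,K}\prod_j\|y-z_j\| .
\end{equation}
In particular, a signed measure $\mu$ with at most $N$ atoms, all in $K$, satisfies
\begin{equation}\label{eq:sparse}
\Big|\int\phi\,d\mu\Big|\lesssim\|\phi\|_{N-1,K}\,M_{N-1}(\mu).
\end{equation}
Versions of the next two lemmas are known \cite{hk,wy,doss,wei}. We include short proofs in the form that we need.

\begin{lemma}\label{lem:moment}
For $G,G'\in\Gk$ and $\phi$ of class $C^{2k-1}$, we have $|\int\phi\,d(G-G')|\lesssim\|\phi\|_{2k-1,\Gamma}\,\M(G,G')$. Under (I), $\M(G,G')\lesssim\|p_G-p_{G'}\|_1$.
\end{lemma}

\begin{proof}
The first bound is \eqref{eq:sparse}. Suppose that the second fails. The $L^1$ distance between densities dominates the uniform distance between distribution functions. So there are signed measures $\mu_n$ with at most $2k$ atoms such that $M_{2k-1}(\mu_n)=1$ and $\int F(x\mid\cdot)\,d\mu_n\to0$ for every $x$.

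Along a subsequence, each atom converges to one of finitely many distinct points $\gamma_1,\dots,\gamma_l$. Let $\mu_n^j$ be the part of $\mu_n$ whose atoms tend to $\gamma_j$. By \eqref{eq:sparse} with a fixed cutoff around $\gamma_j$, the numbers $\int(y-\gamma_j)^\alpha d\mu_n^j$, $|\alpha|\le2k-1$, are bounded. We may assume that they converge to limits $c_{j,\alpha}$.

Let $\phi$ be of class $C^{2k-1}$, and subtract its Taylor polynomial of degree $2k-1$ at $\gamma_j$. On the convex hull of $\supp(\mu_n^j)$, the $C^{2k-1}$ norm of the remainder tends to zero. By \eqref{eq:sparse}, so does its integral against $\mu_n^j$. Thus
\[
\int\phi\,d\mu_n\to\sum_{j,\alpha}\frac{c_{j,\alpha}}{\alpha!}D^\alpha\phi(\gamma_j).
\]
Taking $\phi=F(x\mid\cdot)$ and using (I), all the $c_{j,\alpha}$ vanish. Taking monomials then contradicts $M_{2k-1}(\mu_n)=1$.
\end{proof}

\begin{lemma}\label{lem:any}
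Let $\nu,\nu'$ be measures on $\Gamma$ of equal mass at most one, with at most $t$ and $s$ atoms, where $s,t\in[k]$. Then $W_1(\nu,\nu')^q\lesssim M_q(\nu'-\nu)$ for $q=q_1(s,t)$.
\end{lemma}

\begin{proof}
Put $\epsilon=M_q(\nu'-\nu)\lesssim1$. We claim that $|\int\phi\,d(\nu'-\nu)|\lesssim\|\phi\|_{q,\Gamma}\,\epsilon$ for smooth $\phi$. If $q=s+t-1$, this is \eqref{eq:sparse}. Otherwise, by symmetry, $q=2t$. List the atoms of $\nu$ as $z_1,\dots,z_t$, with repetitions if needed, and interpolate $\phi$ using each $z_j$ twice. The claim then follows from \eqref{eq:kergin} and
\[
\int\prod_j\|y-z_j\|^2\,d\nu'=\int\prod_j\|y-z_j\|^2\,d(\nu'-\nu)\lesssim\epsilon .
\]

Now let $\phi$ be $1$-Lipschitz on $\R^d$ and vanish at a point of $\Gamma$. Its mollification $\phi_\tau$ at scale $\tau\in(0,1]$ satisfies $|\phi-\phi_\tau|\le\tau$ and $\|\phi_\tau\|_{q,\Gamma}\lesssim\tau^{1-q}$. By Kantorovich duality, $W_1(\nu,\nu')\lesssim\tau+\tau^{1-q}\epsilon$. Optimizing over $\tau$ gives the result.
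\end{proof}

\begin{thebibliography}{99}\small

\bibitem{orbit} A. S. Bandeira, B. Blum-Smith, J. Kileel, J. Niles-Weed, A. Perry and A. S. Wein. Estimation under group actions: recovering orbits from invariants. \emph{Appl. Comput. Harmon. Anal.} 66, 2023.

\bibitem{bcv} A. Bhaskara, M. Charikar and A. Vijayaraghavan. Uniqueness of tensor decompositions with applications to polynomial identifiability. \emph{COLT}, 2014.

\bibitem{chen} J. Chen. Optimal rate of convergence for finite mixture models. \emph{Ann. Statist.} 23, 1995.

\bibitem{cov} L. Chiantini, G. Ottaviani and N. Vannieuwenhoven. On generic identifiability of symmetric tensors of subgeneric rank. \emph{Trans. Amer. Math. Soc.} 369, 2017.

\bibitem{db} N. Diab and D. Batenkov. Spectra of multivariate Vandermonde matrices and min-max error bounds for the high-dimensional super-resolution problem. arXiv:2610.24670, 2026.

\bibitem{doss} N. Doss, Y. Wu, P. Yang and H. H. Zhou. Optimal estimation of high-dimensional Gaussian location mixtures. \emph{Ann. Statist.} 51, 2023.

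\bibitem{ef} J. Edmonds and D. R. Fulkerson. Transversals and matroid partition. \emph{J. Res. Nat. Bur. Standards} 69B, 1965.

\bibitem{ghjv} H. Garc\'ia, C. Hern\'andez, M. Junca and M. Velasco. Approximate super-resolution of positive measures in all dimensions. arXiv:1809.05994, 2018.

\bibitem{gn} \'E. Gassiat and Z. Naulet. Minimax estimation of the order of separated Gaussian location mixtures. arXiv:2612.04129, 2026.

\bibitem{gvh} \'E. Gassiat and R. van Handel. The local geometry of finite mixtures. \emph{Trans. Amer. Math. Soc.} 366, 2014.

\bibitem{harris} J. Harris. \emph{Algebraic Geometry: A First Course}. Springer, 1992.

\bibitem{hk} P. Heinrich and J. Kahn. Strong identifiability and optimal minimax rates for finite mixture estimation. \emph{Ann. Statist.} 46, 2018.

\bibitem{kergin} P. Kergin. A natural interpolation of $C^K$ functions. \emph{J. Approx. Theory} 29, 1980.

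\bibitem{kruskal} J. B. Kruskal. Three-way arrays: rank and uniqueness of trilinear decompositions, with application to arithmetic complexity and statistics. \emph{Linear Algebra Appl.} 18, 1977.

\bibitem{le} D. Le, H. Nguyen, T. Pham, A. Rinaldo and N. Ho. Characterizing heterogeneous rates in finite mixture estimation via partial optimal transport. arXiv:2609.16622, 2026.

\bibitem{li} W. Li. Nonharmonic multivariate Fourier transforms and matrices: condition numbers and hyperplane geometry. arXiv:2407.10313, 2024.

\bibitem{lp} B. Lovitz and F. Petrov. A generalization of Kruskal's theorem on tensor decomposition. \emph{Forum Math. Sigma} 11, 2023.

\bibitem{mh} T. Manole and N. Ho. Refined convergence rates for maximum likelihood estimation under finite mixture models. \emph{ICML}, 2022.

\bibitem{micchelli} C. A. Micchelli. A constructive approach to Kergin interpolation in $\R^k$: multivariate B-splines and Lagrange interpolation. \emph{Rocky Mountain J. Math.} 10, 1980.

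\bibitem{nt} U. Nagel and B. Trok. Segre's regularity bound for fat point schemes. \emph{Ann. Sc. Norm. Super. Pisa Cl. Sci.} 20, 2020.

\bibitem{sep} H. Nguyen, D. Le, A. Rinaldo and N. Ho. On the geometry of separation in finite Gaussian mixtures. arXiv:2606.16179, 2026.

\bibitem{nguyen} X. Nguyen. Convergence of latent mixing measures in finite and infinite mixture models. \emph{Ann. Statist.} 41, 2013.

\bibitem{sb} N. D. Sidiropoulos and R. Bro. On the uniqueness of multilinear decomposition of $N$-way arrays. \emph{J. Chemometrics} 14, 2000.

\bibitem{vdg} S. van de Geer. \emph{Empirical Processes in M-Estimation}. Cambridge University Press, 2000.

\bibitem{wei} Y. Wei, S. Mukherjee and X. Nguyen. Minimum $\Phi$-distance estimators for finite mixing measures. arXiv:2304.10052, 2023.

\bibitem{wy} Y. Wu and P. Yang. Optimal estimation of Gaussian mixtures via denoised method of moments. \emph{Ann. Statist.} 48, 2020.

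\end{thebibliography}

\end{document}
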